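\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\wS}{\widetilde{S}}
\newcommand{\wy}{\widetilde{y}}
\newcommand{\hf}{\widehat{f}}

\title{RATT Revisited: Deleting Mistakes to Certify Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on clean and randomly labeled data together can be
certified from its two training errors. Garg, Balakrishnan, Kolter and Lipton
(2021) derived this guarantee, the RATT bound, for 0-1 empirical risk
minimization. Their argument uses (i) an auxiliary minimizer over a hybrid
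distribution, with Hoeffding's inequality; (ii) concentration of the number of
mislabeled points; and (iii) Hoeffding's inequality for sampling without
replacement. In this paper, we give a short proof that needs none of these. It
starts from the observation that a minimizer stays optimal when points that it
gets wrong are deleted. This observation and symmetry give two counting
estimates of the same form, and one elementary lemma turns each into a tail
bound. The only tail inequality we quote is Markov's. The proof makes no
approximations and gives the theorem with its stated constants.
\end{abstract}

\section{Introduction}

A guarantee on the population error of a classifier usually costs either a
restriction on the hypothesis class or a supply of labeled holdout data. The
Randomly Assign, Train and Track (RATT) method of \citet{ratt} needs only
unlabeled data. One labels these data by coin flips and adds them to the
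training set. The main theorem of that paper says that, for Empirical Risk
Minimization (ERM) over any class, the generalization gap is at most twice the
advantage over chance on the coin flips, plus a sampling term.

The original proof divides the randomly labeled points into those whose label
happens to be wrong and those whose label happens to be right. It estimates the
error \emph{rate} on each part, with a different tool for each. Because the
parts have random sizes, a third estimate is needed to recombine the rates.

In this paper, we keep the division but count mistakes instead. We fix $j$ of
the randomly labeled points and ask how likely they are to be all mislabeled
mistakes, or all correctly labeled mistakes. For the first question, we delete
the $j$ points: the trained classifier remains optimal on the other points, and
so does not behave worse than on fresh data. For the second, we permute the $j$
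points with the clean sample. In both cases the coin flips contribute exactly
$2^{-j}$, so the sizes of the two parts never appear. Summing over subsets and
applying Markov's inequality finishes the proof.

The theorem is due to \citet{ratt}, and our contribution is the proof. We do not
address their results on gradient descent or deep networks.

\section{Preliminaries}\label{sec:setup}

Let $\calD$ be a distribution on $\mathcal X\times\{-1,1\}$ and let $\calF$ be
any class of classifiers. As in \citet{ratt}, a classifier gives each label a
score, and it \emph{errs} on $(x,y)$ if the score of $y$ is not maximal. We use
only that it cannot err on both $(x,1)$ and $(x,-1)$. We write $\err_\calD(f)$
for the probability that $f$ errs on a draw from $\calD$, and $\err_T(f)$ for
the fraction of a dataset $T$ on which it errs.

The clean sample is $S\sim\calD^n$. Independently of $S$, draw
$(x_i,y_i)_{i\in[m]}\sim\calD^m$ and, independently of everything else, uniform
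labels $\wy_1,\dots,\wy_m$. The randomly labeled sample is
$\wS=\{(x_i,\wy_i)\}_{i\in[m]}$. The hidden labels $y_i$ are used only in the
analysis, and point $i$ is \emph{mislabeled} if $\wy_i\ne y_i$. ERM receives the
pooled multiset $S\cup\wS$ and returns
\begin{equation}\label{eq:erm}
  \hf\in\operatorname*{arg\,min}_{f\in\calF}\ \err_{S\cup\wS}(f).
\end{equation}
Ties may be broken by any rule that depends on this multiset and on an
independent random seed, which we regard as fixed. Thus ERM is not told which
points came from $S$. The exchangeability step of \citet{ratt} relies on the
same convention, and the theorem is false without it
(Appendix~\ref{app:ties}).

We make the usual measurability assumptions. For $Z\in[0,\infty]$, the notation
$\E[Z;A]$ means the integral of $Z$ over the event $A$, which is $0$ if $A$ is
null. Logarithms are natural, empty products equal $1$, and $1/0=\infty$.

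\section{Generalization Bound for RATT by Deletion}\label{sec:main}

This section states the bound and the three lemmas behind it. The complete proof
is in Appendix~\ref{app:proof}.

\begin{theorem}[\citealp{ratt}, Theorem 1]\label{thm:main}
Let $1\le m<n$ and $0<\delta<1$. With probability at least $1-\delta$, the
classifier $\hf$ in \eqref{eq:erm} satisfies
\begin{equation}\label{eq:main}
  \err_\calD(\hf)\le \err_S(\hf)+1-2\err_{\wS}(\hf)
  +\Big(\sqrt2\,\err_{\wS}(\hf)+2+\frac{m}{2n}\Big)
   \sqrt{\frac{\log(4/\delta)}{m}}\,.
\end{equation}
\end{theorem}

We read \eqref{eq:main} as an upper bound on the number of mistakes on $\wS$.
These mistakes form two sets,
\[
  M=\{i:\wy_i\ne y_i,\ \hf\text{ errs on }(x_i,\wy_i)\},\qquad
  C=\{i:\wy_i= y_i,\ \hf\text{ errs on }(x_i,\wy_i)\},
\]
so that $|M|+|C|=m\,\err_{\wS}(\hf)$. We want to show that, up to sampling
error, $2|M|/m$ is at most $1-\err_\calD(\hf)$ and $2|C|/m$ is at most
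$\err_S(\hf)$.

The first step uses optimality. If $\hf$ errs on every point of a set $I$, then
it also minimizes the error on the remaining points, and every other such
minimizer errs on all of $I$ too. The collection of these minimizers is
determined without looking at the points of $I$.

\begin{lemma}[Deletion]\label{lem:delete}
For every fixed $I\subseteq[m]$ of size $j$,
\[
  \E\Big[\big(1-\err_\calD(\hf)\big)^{-j};\ I\subseteq M\Big]\le 2^{-j}.
\]
\end{lemma}

The second step uses symmetry. If the points of $I$ are all labeled correctly,
they are exchangeable with those of $S$.

\begin{lemma}[Symmetry]\label{lem:symmetry}
For every fixed $I\subseteq[m]$ of size $j$,
\[
  \E\Big[\prod_{i=1}^{j}\Big(\err_S(\hf)+\frac in\Big)^{-1};\ I\subseteq C\Big]
  \le 2^{-j}.
\]
\end{lemma}

The last step converts either estimate into a bound on the size of the set.

\begin{lemma}[Counting]\label{lem:count}
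Let $B$ be a random subset of $[m]$, let $r\ge0$ be a random variable that may
depend on $B$, and let $d\ge0$ be a constant. Suppose that
\[
  \E\Big[\prod_{i=1}^{|I|}(r+id)^{-1};\ I\subseteq B\Big]\le2^{-|I|}
  \qquad\text{for every fixed }I\subseteq[m].
\]
Then for each $0<t<1$, with probability at least $1-e^{-mt^2}$,
\begin{equation}\label{eq:count}
  (2-t)\frac{|B|}{m}\le r+t+d\Big(1+\frac{mt}{2}\Big).
\end{equation}
\end{lemma}

Applying Lemma~\ref{lem:count} to $M$ and to $C$ and adding the results gives,
with probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
  \err_\calD(\hf)\le \err_S(\hf)+1-2\err_{\wS}(\hf)
  +\Big(\err_{\wS}(\hf)+2+\frac{m}{2n}\Big)\sqrt{\frac{\log(2/\delta)}{m}}
  +\frac1n\,.
\end{equation}
This holds for all $m,n\ge1$. For $m<n$, it is slightly sharper than
\eqref{eq:main} whenever the right side of \eqref{eq:main} is below $1$.

\paragraph{Extension to regularized ERM}
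Suppose that a penalty that does not depend on the data is added to the
objective in \eqref{eq:erm}, and that the minimum is attained. In the proof of
Lemma~\ref{lem:delete}, add $n+m$ times the penalty to $L$. If $L$ then has no
minimizer, \eqref{eq:delete} shows that $I\subseteq M$ cannot occur. Nothing
else changes, so \eqref{eq:main} and \eqref{eq:sharp} still hold.

\section{Discussion and Connections to Prior Work}

\paragraph{The original proof}
The only earlier proof of Theorem~\ref{thm:main} that we know is that of
\citet{ratt}. From it we take the division of $\wS$, and the plan of using
optimality on the mislabeled part and exchangeability on the other part. Their
Lemma~1 builds a minimizer for a mixture of empirical and population
distributions and applies the inequality of \citet{hoeffding} to it. Here, its
role is played by the single line \eqref{eq:delete}. Their Lemma~3 invokes
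Hoeffding's theorem on sampling without replacement, whereas we need only the
probability that a uniform subset contains $j$ given points. Their Lemma~2,
which controls the sizes of the two parts, is no longer needed.

Avoiding those sizes also matters for the constants. The original appendix
replaces both random sizes by $m/2$. In addition, writing $m_1$ for the number
of mislabeled points, it bounds $2m_1/m-1$ by $\sqrt{\log(1/\delta)/(2m)}$,
which is half of what Hoeffding's inequality provides. That route therefore
needs further work to reach \eqref{eq:main} exactly. Our proof confirms that
\eqref{eq:main} is correct as stated.

\paragraph{Tail bounds by counting subsets}
Deriving a tail bound from the probabilities $\Pr(I\subseteq B)$ is a classical
method \citep{chvatal,sss,ps,ik}; see \citet{mulzer} for a survey and
\citet{ssv} for recent work. For constant $r$ and $d=0$, Lemma~\ref{lem:count}
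is a form of the Chernoff bound obtained in this way. We keep $r$ inside the
expectation, which lets it depend on the trained classifier.

\paragraph{Other related work}
Deleting points that do not affect a learner, and then treating them as test
points, is the idea behind sample compression \citep{lw}. There the deleted
points are classified correctly, while here they are mistakes. We claim no
priority for the elementary fact that deleting mistakes preserves optimality.
The case $j=1$ of Lemma~\ref{lem:symmetry} is essentially the validity of
conformal e-values \citep{gvv,vovk}, with the mistake indicator as the score.

\section{Conclusion and Future work}

The RATT bound follows from a deletion argument, a symmetry argument and one
counting lemma. Optimality is used only in Lemma~\ref{lem:delete}, so the bound
holds for every symmetric learner that satisfies that lemma. It would be useful
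to know which efficient learners satisfy it, even approximately.

\appendix
\section{Proofs from Section~\ref{sec:main}}\label{app:proof}

Lemmas~\ref{lem:delete} and~\ref{lem:symmetry} are trivial for $j=0$, so we take
$j\ge1$ in their proofs.

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Condition on $S$ and on the points of $\wS$ outside $I$. Let $L(f)$ count the
mistakes of $f$ on all these points, and let $\calG$ be the set of minimizers of
$L$, which is now fixed. Let $e(f)$ count the mistakes of $f$ on the $j$ points
of $I$. If $I\subseteq M$, then $e(\hf)=j$, and optimality of $\hf$ gives
\begin{equation}\label{eq:delete}
  L(\hf)+j\ \le\ L(f)+e(f)\ \le\ L(f)+j\qquad\text{for all }f\in\calF.
\end{equation}
Hence $\hf\in\calG$, and every $g\in\calG$ errs on all points of $I$.

For a fixed $g$, each point of $I$ is, independently, both mislabeled and a
mistake of $g$ with probability at most $(1-\err_\calD(g))/2$. Indeed, this
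requires that $\wy_i=-y_i$ and that $g$ does not err on $(x_i,y_i)$. So, with
$q=\inf_{g\in\calG}(1-\err_\calD(g))$, the event $I\subseteq M$ has conditional
probability at most $(q/2)^j$. If $q=0$, the event is null. Otherwise the
integrand is at most $q^{-j}$ on it, because $\hf\in\calG$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:symmetry}]
The event $I\subseteq C$ requires that $\wy_i=y_i$ for all $i\in I$, which has
probability $2^{-j}$. Given this, the $n+j$ points of $S$ and $I$ are i.i.d.\
from $\calD$ and independent of the other points, and permuting them does not
change $\hf$. Given also that $\hf$ errs on exactly $w$ of them, its mistakes
therefore form a uniform $w$-subset. This subset contains $I$ with probability
\[
  \frac{w(w-1)\cdots(w-j+1)}{(n+j)(n+j-1)\cdots(n+1)}
  \ \le\ \frac{w(w-1)\cdots(w-j+1)}{n^j}\,.
\]
When it does, $\err_S(\hf)=(w-j)/n$, so the integrand is the reciprocal of the
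right side. The conditional expectation is thus at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
By hypothesis,
\[
  V=\sum_{I\subseteq B}\ \prod_{i=1}^{|I|}\frac{2t}{r+id}
  \qquad\text{satisfies}\qquad
  \E V\le\sum_{I\subseteq[m]}t^{|I|}=(1+t)^m.
\]
We show that $V\ge(1-t)^{-m}$ whenever \eqref{eq:count} fails. By Markov's
inequality, failure then has probability at most $(1-t^2)^m\le e^{-mt^2}$.

Fix an outcome where \eqref{eq:count} fails. With $x=|B|/m\le1$ and
$u=(2-t)x-t$, this means that $u>r+d+dmt/2$. In particular $u>0$ and
$B\ne\emptyset$. We may assume $r+d>0$, since otherwise $V=\infty$. We claim
that
\begin{equation}\label{eq:chain}
  V\ \ge\ (1+2t/u)^{mx}\ \ge\ (1-t)^{-m}.
\end{equation}

For the first inequality, let $J$ be binomial with $mx$ trials and success
probability $2t/(u+2t)$. Since $u+2t\ge2x$, its mean $\mu$ is at most $mt$, and
so $\E_J[J(J-1)]\le\mu^2\le mt\mu$. Positive numbers $a_i$ satisfy
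$\prod a_i\ge1+\sum\log a_i\ge1+\sum(1-1/a_i)$. Grouping the subsets of $B$ by
size, we obtain
\[
  \frac{V}{(1+2t/u)^{mx}}
  =\E_J\prod_{i=1}^{J}\frac{u}{r+id}
  \ \ge\ 1+\E_J\sum_{i=1}^J\frac{u-r-id}{u}
  \ \ge\ 1+\frac{\mu}{u}\Big(u-r-d-\frac{dmt}{2}\Big)\ \ge\ 1.
\]

For the second inequality, put $z=t/(2-t)$, so that $z<x\le1$. Then
\[
  x\log\Big(1+\frac{2t}{u}\Big)=x\log\frac{x+z}{x-z}
  =2\Big(z+\frac{z^3}{3x^2}+\frac{z^5}{5x^4}+\cdots\Big)
  \ \ge\ \log\frac{1+z}{1-z}=\log\frac1{1-t}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $b=\err_{\wS}(\hf)$, $t=\sqrt{\log(2/\delta)/m}$ and
$s=\sqrt{\log(4/\delta)/m}$. Since $\frac23(b+2)\ge2b$, inequality
\eqref{eq:sharp} is trivial if $t\ge2/3$, and \eqref{eq:main} is trivial if
$s\ge2/3$.

Let $t<2/3$. By Lemmas~\ref{lem:delete} and~\ref{lem:symmetry}, we may apply
Lemma~\ref{lem:count} to $M$ with $(r,d)=(1-\err_\calD(\hf),0)$, and to $C$ with
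$(r,d)=(\err_S(\hf),1/n)$. With probability at least $1-2e^{-mt^2}=1-\delta$,
\[
  (2-t)\frac{|M|}{m}\le1-\err_\calD(\hf)+t
  \qquad\text{and}\qquad
  (2-t)\frac{|C|}{m}\le\err_S(\hf)+t+\frac1n+\frac{mt}{2n}\,.
\]
As $|M|+|C|=mb$, the sum of these inequalities is \eqref{eq:sharp}. Finally, if
$s<2/3$, then
\[
  2(s-t)=\frac{2\log2}{m(s+t)}>\frac{3\log 2}{2m}>\frac1m>\frac1n\,.
\]
So raising $t$ to $s$ in \eqref{eq:sharp} absorbs the term $1/n$, and
\eqref{eq:main} follows because $b\le\sqrt2\,b$.
\end{proof}

\section{Discussion on tie-breaking}\label{app:ties}

This appendix is not used in the proof. It shows that no proof of
Theorem~\ref{thm:main} can allow tie-breaking that knows which points came from
$S$. Let $x$ be uniform on $[0,1]$ and let $y=1$ always. Let $\calF$ consist of
the classifiers that predict $1$ on at most $n$ inputs and $-1$ elsewhere. If
$c$ points of $\wS$ receive the label $1$, then almost surely every $f\in\calF$
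makes at least $c$ mistakes on $S\cup\wS$. The classifier that predicts $1$
exactly on the inputs of $S$ makes $c$ mistakes, so it is a minimizer. It has
$\err_\calD=1$, $\err_S=0$ and $\err_{\wS}=c/m$. For fixed $\delta$ and
$m=n-1\to\infty$, the left side of \eqref{eq:main} equals $1$, while the right
side tends to $0$ in probability.

\end{document}
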